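# The Size of Persistent Disagreement in Large Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilboa, Samuelson and Schmeidler show that agents who rank theories differently can learn to agree, approximately and with high probability, when the data are computable or exchangeable. This paper asks how much disagreement remains under an *arbitrary* process with finitely many signals and outputs, all publicly observed. We construct a class of learning rules, one for each way of weighting the computable claims about the next output. Almost surely, the long-run mean squared difference between the probabilities that two such agents give to an event is at most the mean squared distance from its true probability to the computable forecasts. Their largest recurring difference is at most twice the corresponding worst-period distance. For each process, both bounds are *equalities* for a Baire-generic pair of agents. This gives a necessary and sufficient condition for all agents in the class to agree. In the computable and exchangeable cases, they agree in the limit with probability one and with no exceptional periods.

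## 1 Introduction

### 1.1 Motivation

Gilboa, Samuelson and Schmeidler [11], henceforth GSS, ask whether common experience eliminates disagreement among agents who bring different theories to the data. Their main result, Proposition 5, fixes two tolerances $\varepsilon,\zeta>0$ and provides a class of learning rules. Beliefs under these rules converge up to $\zeta$, in a time-average sense, on every computable state. Under an exchangeable measure they do so with probability at least $1-\varepsilon$. Their Proposition 6 extends this to a fixed, commonly held categorization of histories.

These are sufficient conditions for approximate agreement. Outside them, GSS observe that disagreement can persist. This leaves open which processes permit it and how large it can be. We answer both questions for a new class of rules.

### 1.2 Disagreement in Large Worlds

Section 2 describes the agents. Each assigns positive weights to the computable claims of the form "this event has at least this probability," and lets the claims bet against her own forecast. As with the rankings of GSS, the weights are personal and need not be computable. Agents do not communicate.

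Section 3 contains the results. Fix any process and any event $A$ concerning the next output. Let $V_A$ be the infimum, over computable forecasts, of the long-run mean squared error in the true conditional probability of $A$. Let $D_A$ be the infimum of the limit superior of the absolute error. Proposition 1 shows that, almost surely, any two agents in the class satisfy

$$
\text{mean squared disagreement}\le V_A,\qquad \text{largest recurring disagreement}\le 2D_A .
$$

It also shows that both relations are equalities for a dense $G_\delta$ set of pairs of agents. This set depends on the process.

Thus $V_A=0$ for all $A$ is necessary and sufficient for all agents to agree on average. The same is true of $D_A=0$ and agreement in every sufficiently late period. Proposition 5 of GSS follows with both tolerances removed, and a single class of rules handles every computable categorization.

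Section 3.4 considers other rules. Suppose a class contains, for each process, some rule that learns it on average. Then its worst mean squared disagreement is, at every process, at least that of our class, provided computability is taken relative to one oracle determined by the rival class. We also show that Bayesian mixtures can violate the first bound, and that no rule learns all computable states together with all states that are random in the sense of GSS.

### 1.3 Literature

Blackwell and Dubins [4] establish merging under absolute continuity. Kalai and Lehrer [12] introduce weak merging, which concerns near-term forecasts. Noguchi [15] characterizes the sets of processes with which one prior can weakly merge, and Ryabko [16] studies prediction when the truth lies outside a given class. These results concern the existence of a good predictor. We do not claim that the existence of one rule learning both computable and exchangeable processes is new. Our subject is the disagreement within a class of rules, including under processes that its members fail to learn.

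Our rule builds on known constructions. Kosoy [13] obtains a forecaster that converges to every correct model in a countable family of incomplete models. Appel and Kosoy [2] implement this idea as a market of bettors whose prices solve a convex minimization problem, and give finite-time bounds. We use a quadratic variant of their market, with the second-order correction of Cesa-Bianchi, Mansour and Stoltz [6] and Wintenberger [18]. Lemma 2 below, and hence the upper bound $2D_A$, follows their line of argument. Computable interval forecasts are studied by de Cooman and De Bock [7].

The upper bound $V_A$ uses a one-sided version of the Pythagorean identity for Vovk's [17] leading strategies. The geometric step that follows resembles the bound on the polarization of common-prior posteriors in Arieli, Babichenko, Sandomirskiy and Tamuz [3]. Vovk [17] and Eaton et al. [9] bound the disagreement between predictors by their excess loss over a reference predictor.

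The use of category arguments in learning goes back to Freedman [10]. Miller and Sanchirico [14] show that unrestricted priors typically fail to merge, and Acemoglu, Chernozhukov and Yildiz [1] derive lasting disagreement from a failure of identification. Our contribution is the pair of exact formulas: for every process, upper bounds that hold throughout the class and are attained within it. We know of no earlier result of this kind.

## 2 A Model of the Individual

### 2.1 Structure

Signals lie in a finite set $X$ and outputs in a finite set $Y$, with $|Y|\ge2$. The state space is $\Omega=(X\times Y)^\infty$. Before $y_t$ is revealed, everyone observes the history $h_t=(x_0,y_0,\dots,x_{t-1},y_{t-1},x_t)$. The set of histories is $H$.

A *process* is any probability measure $\mu$ on $\Omega$. We write $p(h_t)\in\Delta Y$ for the conditional distribution of $y_t$, defined arbitrarily at null histories. A single state $\omega$ corresponds to the process $\delta_\omega$.

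A *learning rule* is a function $f:H\to\Delta Y$. We abbreviate $f_t=f(h_t)$ and $p_t=p(h_t)$. In GSS a rule selects a credence function. To put $f$ in that form, select at $h_t$ the *iid* credence function whose parameter is a rational vector within $2^{-t}$ of $f_t$. This affects none of the limits below.

### 2.2 Components

#### 2.2.1 Claims

A *claim* is a triple $i=(B_i,b_i,\eta_i)$, where $B_i:H\to2^Y$, $b_i:H\to[0,1]$, and $\eta_i\in\{\frac12,\frac14,\frac18,\dots\}$. It asserts that after history $h$ the event $B_i(h)$ has probability at least $b_i(h)$. The number $\eta_i$ is its *stake*. The claim is *silent* at $h$ if $b_i(h)=0$. Its content is the belief function with mass $b_i(h)$ on $B_i(h)$ and the remaining mass on $Y$.

Let $I$ be the countable set of claims for which $B_i$ is computable and $b_i$ is computable and rational-valued. The claims $(\{y\},1,\frac12)$, for $y\in Y$, are the *base claims*.

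An *agent* is an element of

$$
\mathcal W=\{w\in\ell^1(I): w_i>0\text{ for all } i\}.
$$

We give $\mathcal W$ the $\ell^1$ topology. It is a $G_\delta$ subset of a Banach space, so $\mathcal W\times\mathcal W$ is a Baire space. The weights play the role of the rankings of GSS: every ranking of $I$ with finite upper contour sets is induced by some agent, and every agent induces such a ranking.

#### 2.2.2 Forming and Updating Beliefs

Claim $i$ starts with wealth $W_{i,0}=w_i$. Write $B_{i,t}=B_i(h_t)$ and $b_{i,t}=b_i(h_t)$. The agent's forecast is

$$
f_t=\arg\min_{r\in\Delta Y}\ \sum_i \eta_iW_{i,t}\,\big(b_{i,t}-r(B_{i,t})\big)_+^2. \tag{1}
$$

The base claims make the objective strictly convex, so the minimizer is unique. Each claim then takes the position

$$
s_{i,t}=\big(b_{i,t}-f_t(B_{i,t})\big)_+
$$

in a bet on its event, and its wealth becomes

$$
W_{i,t+1}=W_{i,t}\exp\Big(\eta_is_{i,t}\big[\mathbf 1_{B_{i,t}}(y_t)-f_t(B_{i,t})\big]-\eta_i^2s_{i,t}^2\Big). \tag{2}
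$$

A silent claim does not affect the forecast and keeps its wealth. Two copies of a claim act as one claim with their combined weight.

Equations (1)–(2) make sense for any countable family of claims, computable or not, with nonnegative summable weights that are positive on the base claims. We call this a *generalized agent*, and use the notion only in proofs. Let $\|w\|$ be the total weight and let $\kappa_i=\ln(\|w\|/w_i)$. Appendix A.1 proves:

**Lemma 1** *For every generalized agent and every state, $\sum_iW_{i,t}$ is nonincreasing. Hence, for every claim with positive weight and every $T$,*

$$
\sum_{t<T}s_{i,t}\big[\mathbf 1_{B_{i,t}}(y_t)-f_t(B_{i,t})\big]\le\frac{\kappa_i}{\eta_i}+\eta_i\sum_{t<T}s_{i,t}^2. \tag{3}
$$

## 3 The Dynamics of Reasoning

### 3.1 Preliminaries

For $f,f':H\to\Delta Y$ and $A\subseteq Y$, define the *mean squared disagreement* and the *largest recurring disagreement* by

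$$
M_A(f,f')=\limsup_{T}\frac1T\sum_{t<T}\big(f_t(A)-f'_t(A)\big)^2,\qquad
L_A(f,f')=\limsup_t\big|f_t(A)-f'_t(A)\big|.
$$

Both $\sqrt{M_A}$ and $L_A$ satisfy the triangle inequality. A rule $f$ *learns $\mu$ on average* if $M_A(f,p)=0$ for all $A$, $\mu$-almost surely.

The criterion of GSS is as follows. Let $Z(z)$ be the maximum over $A$ of the upper density of periods in which $|f_t(A)-f'_t(A)|>z$. Beliefs *$\zeta$-converge* if $Z(z)\log_2\frac1{1-z}<\zeta$ for all $z\in(0,1)$. This holds for every $\zeta>0$ exactly when $Z\equiv0$, that is, when $M_A(f,f')=0$ for all $A$.

**Definition 1** *Let $G$ be the set of computable functions $g:H\to[0,1]\cap\mathbb Q$. Given a process and an event $A$, let*

$$
V_A=\inf_{g\in G}\ \limsup_T\frac1T\sum_{t<T}\big(g(h_t)-p_t(A)\big)^2,\qquad
D_A=\inf_{g\in G}\ \limsup_t\big|g(h_t)-p_t(A)\big|.
$$

The infima are taken state by state, so $V_A$ and $D_A$ are random variables. They do not depend on any agent. Taking $g\equiv\frac12$ gives $V_A\le\frac14$.

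### 3.2 A Disagreement Result

**Proposition 1** *Let $\mu$ be any process.*

*[1.1] For any two agents in $\mathcal W$, with rules $f$ and $f'$, we have $\mu$-almost surely, for every $A\subseteq Y$,*

$$
M_A(f,f')\le V_A,\qquad L_A(f,f')\le 2D_A.
$$

*The same bounds hold with $p$ in place of $f'$.*

*[1.2] There is a dense $G_\delta$ subset of $\mathcal W\times\mathcal W$, depending on $\mu$, such that each pair in it satisfies, $\mu$-almost surely and for every $A\subseteq Y$,*

$$
M_A(f,f')=V_A,\qquad L_A(f,f')=2D_A.
$$

**Corollary 1** *For any process, the following are equivalent:*

*(a) the beliefs of any two agents in $\mathcal W$ almost surely $\zeta$-converge for every $\zeta>0$;*

*(b) every agent in $\mathcal W$ learns the process on average;*

*(c) $V_A=0$ almost surely, for every $A$.*

*The following are also equivalent: (a′) $f_t-f'_t\to0$ almost surely for any two agents; (b′) $f_t-p_t\to0$ almost surely for every agent; (c′) $D_A=0$ almost surely, for every $A$.*

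In each case, Proposition 1.1 takes us from the third statement to the second, the triangle inequality from the second to the first, and Proposition 1.2 from the first to the third.

**Corollary 2** *Let $X$ be a singleton. If $\mu$ is exchangeable, or if $\mu=\delta_\omega$ for a computable state $\omega$, then $f_t-p_t\to0$ almost surely for every agent in $\mathcal W$.*

For a computable state, $p(A)$ agrees along the state with an element of $G$. For an exchangeable measure, de Finetti's theorem and martingale convergence show that $p_t$ converges almost surely, so rational constants give $D_A=0$. Corollary 2 therefore implies Proposition 5 of GSS, with one class of rules for all $\varepsilon$ and $\zeta$.

**Example 1 (Hidden Shocks)** Let $X$ be a singleton, $Y=\{0,1\}$ and $A=\{1\}$. Fix $\sigma\in(0,\frac12]$, an infinite set $R$ of periods with density $d$, and a sequence of signs $\xi_t$. Let outputs be independent, with $p_t(A)=\frac12+\sigma\xi_t\mathbf 1_R(t)$. For almost every $\xi$, under fair coin tossing, we have almost surely

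$$
V_A=d\sigma^2,\qquad D_A=\sigma.
$$

To see this, treat $\xi$ as random. For each $g\in G$, the sign $\xi_t$ is independent of the past, which determines $g(h_t)$. The cross term in $(g(h_t)-\frac12-\sigma\xi_t\mathbf 1_R(t))^2$ therefore averages to zero. In each period of $R$, the error is at least $\sigma$ with conditional probability at least $\frac12$, so this happens infinitely often. The forecast $g\equiv\frac12$ attains both values, and Fubini's theorem completes the argument.

If $R$ contains every period, a generic pair has root mean squared disagreement $\sigma$, with recurring peaks of $2\sigma$. If $R$ is the set of squares, all pairs agree on average, but a generic pair still has peaks of $2\sigma$. ■

**Example 2 (Stationary Processes)** Every stationary process has $V_A=0$ almost surely, by an argument of Breiman [5]. Extend the process to negative times, with shift $\theta$. Let $m_k$ be the probability of $y_0\in A$ given $x_0$ and the preceding $k$ periods, and let $\Delta_k=\sup_{j\ge k}|m_j-m_k|$. Then $|p_t(A)-m_k\circ\theta^t|\le\Delta_k\circ\theta^t$ for $t\ge k$. Since $m_k$ is a finite table, elements of $G$ approximate it uniformly. The ergodic theorem gives $\mathbb EV_A\le\mathbb E\Delta_k^2$, which tends to zero by martingale convergence. ■

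**Remark 1 (Intuition for the Proof)** Fix a computable forecast $g$. Inequality (3) places every agent, in the mean square geometry, in the ball that has $g$ and the truth as opposite poles. Two agents are then no farther apart than $g$ is from the truth. Knowing only that each agent is as accurate as $g$ would give the bound $4V_A$.

For the converse, a small weight on claims that tabulate the truth eventually exhausts the wealth of any given finite set of materially false claims. The surviving claims leave a computable interval of probabilities open, and its width returns to at least $2D_A$. At such a moment, one more small claim can push one agent to the top of the interval and another agent to the bottom. ■

**Remark 2 (The Order of Quantifiers)** Proposition 1.2 fixes the process first, and genericity is meant in the sense of category. A given pair can agree under other processes that have $V_A>0$. In Example 1, averaging over $\xi$ produces fair coin tosses, so any fixed pair agrees for almost every $\xi$. The proposition identifies the exact guarantee that is available when the agents' weights are unknown. ■

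**Remark 3 (Speed)** Removing the tolerances does not remove finite-time control. For a computable state, apply (3) to the claim with $B_{i,t}=\{y_t\}$, $b_{i,t}=1$ and $\eta_i=\frac12$. It gives

$$
\sum_t(1-f_t(y_t))^2\le4\kappa_i .
$$

Lemma 2 gives a similar bound for any true probabilistic claim. ■

**Proof of Proposition 1.** We first state four lemmas, proved in Appendices A.2–A.5. Let

$$
v_{i,t}=\big(b_{i,t}-p_t(B_{i,t})\big)_+
$$

be the amount by which claim $i$ overstates the truth.

**Lemma 2** *Fix a process, a generalized agent, and a claim with positive weight and stake $\frac12$. For each $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$, for all $T$,*

$$
\sum_{t<T}s_{i,t}^2\le8\kappa_i+2\ln\frac1\varepsilon+4\sum_{t<T}s_{i,t}v_{i,t}.
$$

*In particular, $\sum_ts_{i,t}^2<\infty$ almost surely on the event that $v_{i,t}=0$ for all large $t$.*

Let $\overline{\mathcal W}$ be the set of nonnegative vectors in $\ell^1(I)$ that are positive on the base claims. The set $\mathcal W$ is dense in $\overline{\mathcal W}$.

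**Lemma 3**

*[3.1] At each history, the forecast of a generalized agent is jointly continuous in her weights (in $\ell^1$) and in any finite collection of the numbers $b_i(h)$.*

*[3.2] If $w\in\overline{\mathcal W}$ is rational and has finite support, its rule $f$ is computable to any precision. Consequently $M_A(f,p)\ge V_A$ at every state.*

**Lemma 4** *For every process $\mu$, the elements of $\mathcal W$ that learn $\mu$ on average are dense in $\overline{\mathcal W}$.*

The *truth claims* of a process are $(\{y\},p(\cdot)(y),\frac12)$, for $y\in Y$. They need not be computable.

**Lemma 5** *Suppose a generalized agent gives positive weight to all truth claims. Then almost surely, for every claim $i$, either $v_{i,t}\to0$ or $W_{i,t}\to0$.*

Given $A$, we write $F_t=f_t(A)$, $F'_t=f'_t(A)$, $P_t=p_t(A)$ and $J_t=\mathbf 1_A(y_t)$. For $g\in G$ we write $g_t=g(h_t)$.

**[Proposition 1.1]** Fix $A$, $g\in G$ and a stake $\eta$. The claims $(A,g,\eta)$ and $(Y\setminus A,1-g,\eta)$ take the positions $(g_t-F_t)_+$ and $(F_t-g_t)_+$. Adding their inequalities (3) gives

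$$
\sum_{t<T}(g_t-F_t)(J_t-F_t)\le C_\eta+\eta T,
$$

where $C_\eta$ does not depend on $T$. The terms $(g_t-F_t)(J_t-P_t)$ are bounded martingale differences, so their average tends to zero almost surely. Let $c_t=(g_t-F_t)(P_t-F_t)$. Since $\eta$ can be arbitrarily small,

$$
\limsup_T\frac1T\sum_{t<T}c_t\le0\quad\text{almost surely}. \tag{4}
$$

The same holds for the second agent's $c'_t$.

Let $m_t=(g_t+P_t)/2$. Then $(F_t-m_t)^2=\frac14(g_t-P_t)^2+c_t$, and so

$$
(F_t-F'_t)^2\le2(F_t-m_t)^2+2(F'_t-m_t)^2=(g_t-P_t)^2+2c_t+2c'_t.
$$

Similarly,

$$
(F_t-P_t)^2\le(F_t-P_t)^2+(F_t-g_t)^2=(g_t-P_t)^2+2c_t.
$$

Average these inequalities, apply (4), and take the infimum over the countable set $G$. This gives $M_A(f,f')\le V_A$ and $M_A(f,p)\le V_A$.

Next fix $g\in G$ and a rational $a>0$. On the event $\limsup_t|g_t-P_t|<a$, the claims

$$
\big(A,(g-a)_+,\tfrac12\big)\quad\text{and}\quad\big(Y\setminus A,(1-g-a)_+,\tfrac12\big) \tag{5}
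$$

have $v_{i,t}=0$ for all large $t$. By Lemma 2 their positions tend to zero almost surely on this event. Hence $\limsup_t|F_t-g_t|\le a$, and likewise for $F'_t$. Both $L_A(f,f')$ and $L_A(f,p)$ are then at most $2a$. There are countably many pairs $(g,a)$, and taking the infimum gives the bound $2D_A$.

**[Proposition 1.2]** Fix $A$, a rational $c>0$ and an integer $N\ge1$. For a pair in $\overline{\mathcal W}^2$, define the events

$$
E^M_N=\Big\{V_A>c,\ \text{ and }\ \tfrac1T\textstyle\sum_{t<T}(F_t-F'_t)^2\le c\ \text{ for all }T\ge N\Big\},
$$

$$
E^L_N=\big\{2D_A>c,\ \text{ and }\ |F_t-F'_t|\le c\ \text{ for all }t\ge N\big\}.
$$

Let $O^M$ be the set of pairs with $\mu(E^M_N)<1/N$, and let $O^L$ be the set of pairs with $\mu(E^L_N)<1/N$.

It suffices to show that these sets are open and dense in $\overline{\mathcal W}^2$. Their traces on $\mathcal W^2$ are then open and dense, and the intersection over all $(A,c,N)$ is a dense $G_\delta$. Take a pair in this intersection. The events $E^M_N$ and $E^L_N$ increase with $N$, so all of them are null. Thus, almost surely, $V_A>c$ implies $M_A\ge c$, and $2D_A>c$ implies $L_A\ge c$, for every rational $c>0$. Together with Proposition 1.1, this gives the equalities.

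*Step 1: Both sets are open.* Suppose $\mu(E^L_N)<1/N$. The inequality still holds if the condition "for all $t\ge N$" is imposed only up to some sufficiently large finite horizon. There are finitely many histories up to that horizon. By Lemma 3.1, each strict inequality $|F_t-F'_t|>c$ at one of them survives small changes in the weights. The argument for $O^M$ is the same.

*Step 2: $O^M$ is dense.* Given a pair, approximate the first member by a rational vector of finite support, with rule $f$. By Lemma 4, approximate the second by an agent whose rule $f'$ learns $\mu$ on average. The triangle inequality and Lemma 3.2 give $M_A(f,f')=M_A(f,p)\ge V_A$ almost surely. Hence $E^M_N$ is null.

*Step 3: Two auxiliary forecasts.* To show that $O^L$ is dense, it suffices to approximate a pair $(u,u')$ with a common finite support $I_0$ containing the base claims. Fix $\rho>0$. Add the truth claims to both $u$ and $u'$, each with weight $\rho$. Let $\hat W_{i,t}$ and $\hat W'_{i,t}$ be the wealths for these two generalized agents, and let $C$ bound their total initial weights. At each history define

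$$
r^+_t=\arg\min_{r\in\Delta Y}\ \sum_{i\in I_0}\eta_i\hat W_{i,t}\big(b_{i,t}-r(B_{i,t})\big)_+^2+\frac\rho2\big(1-r(A)\big)^2,
$$

$$
r^-_t=\arg\min_{r\in\Delta Y}\ \sum_{i\in I_0}\eta_i\hat W'_{i,t}\big(b_{i,t}-r(B_{i,t})\big)_+^2+\frac\rho2\,r(A)^2.
$$

These are the forecasts that would result if the truth claims fell silent in period $t$ and a new claim of weight $\rho$ asserted that $A$ is certain, or impossible. We show that

$$
\limsup_t\big(r_t^+(A)-r_t^-(A)\big)\ge2D_A\quad\text{almost surely}. \tag{6}
$$

Fix a state at which the conclusion of Lemma 5 holds for both generalized agents. Let $S=\{i\in I_0:v_{i,t}\to0\}$. This set is the same for both agents, and both wealths of every claim in $I_0\setminus S$ tend to zero. For a rational $\gamma>0$, let

$$
K(h)=\{r\in\Delta Y: r(B_i(h))\ge b_i(h)-\gamma\text{ for all }i\in S\}.
$$

Let $\underline k(h)$ and $\overline k(h)$ be the minimum and maximum of $r(A)$ on $K(h)$, with both set to zero if $K(h)$ is empty. Since $S$ is a finite set of computable rational claims, linear programming shows that $(\underline k+\overline k)/2\in G$. For all large $t$ we have $p_t\in K(h_t)$, so this midpoint is within $(\overline k_t-\underline k_t)/2$ of $P_t$. By the definition of $D_A$,

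$$
\limsup_t(\overline k_t-\underline k_t)\ge2D_A. \tag{7}
$$

Now compare the objective defining $r_t^+$ at its minimizer and at a point of $K(h_t)$ with $r(A)=\overline k_t$. At the latter point, the claims in $S$ contribute at most $C\gamma^2/2$ by Lemma 1, and those in $I_0\setminus S$ contribute $o(1)$. Therefore

$$
\rho\big(1-r_t^+(A)\big)^2\le\rho(1-\overline k_t)^2+C\gamma^2+o(1).
$$

This implies $r_t^+(A)\ge\overline k_t-\gamma\sqrt{C/\rho}-o(1)$. In the same way, $r_t^-(A)\le\underline k_t+\gamma\sqrt{C/\rho}+o(1)$. Combine these with (7). The forecasts $r_t^\pm$ do not depend on $\gamma$, so letting $\gamma\to0$ proves (6).

*Step 4: $O^L$ is dense.* Let $\tau$ be the first $t\ge N$ at which $r_t^+(A)-r_t^-(A)>c$. Whether $\tau\le t$ is determined by $h_t$. By (6), $\tau$ is almost surely finite on $\{2D_A>c\}$. Choose $T$ such that

$$
\mu(2D_A>c,\ \tau>T)<1/N.
$$

Add the following claims to $u$ and $u'$, each with weight $\rho$ and stake $\frac12$.

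- Both receive truncated truth claims. These coincide with the truth claims when $t<\tau$ and $t\le T$, and are otherwise silent.
- The first receives a claim that gives $A$ the bound $1$ when $t=\tau\le T$, and is otherwise silent.
- The second receives the corresponding claim for $Y\setminus A$.

Up to period $\min(\tau,T)$, the wealths of the claims in $I_0$ equal those in Step 3. If $\tau\le T$, the two forecasts in period $\tau$ are therefore exactly $r_\tau^+$ and $r_\tau^-$, and they differ on $A$ by more than $c$.

The added claims are silent at all but finitely many histories. Replace their finitely many nonzero bounds by nearby rationals. By Lemma 3.1, this can be done while preserving the finitely many strict inequalities just obtained. The added claims now belong to $I$.

For the resulting pair, $E^L_N\subseteq\{2D_A>c,\ \tau>T\}$, so the pair belongs to $O^L$. Its members are within $(|Y|+1)\rho$ of $u$ and $u'$. Since $\rho$ was arbitrary, $O^L$ is dense. ■

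### 3.3 Generalization

A process may be regular in some periods and irregular in others. The agents exploit the regular periods without being told which they are.

**Proposition 2** *Fix a process and an agent in $\mathcal W$. Almost surely, for every $A$ and every computable set $E\subseteq H$ that is visited infinitely often,*

$$
\limsup_{t:\,h_t\in E}|f_t(A)-p_t(A)|\le2\inf_{g\in G}\ \limsup_{t:\,h_t\in E}|g(h_t)-p_t(A)|.
$$

**Proof.** Make the claims in (5) silent outside $E$ and repeat the argument that follows (5). There are countably many such sets $E$. ■

Let $E$ be a category in a computable categorization. The right side is zero if the outputs in $E$ are a computable function of the history. It is also zero if, given a random parameter $q$ and the history, each output in $E$ has distribution $q$. In that case $p_t=\mathbb E[q\mid h_t]$ on $E$, and this martingale converges.

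These are the two cases of Proposition 6 of GSS, reading their $k$-exchangeability in the conditional sense just described. Here the class of rules does not depend on the categorization.

### 3.4 Can Other Rules Do Better?

A class consisting of one rule produces no disagreement, so a comparison must require some diversity. Call a class of learning rules *unrestricted* if every process is learned on average by at least one of its members. Such a class does not exclude any view of the world in advance. By Lemma 4, the class given by $\mathcal W$ is unrestricted.

Everything above remains valid if "computable" means computable relative to a fixed oracle $\mathcal O$. We denote the resulting objects by $\mathcal W^{\mathcal O}$ and $V_A^{\mathcal O}$.

**Proposition 3** *For every unrestricted class $\mathcal C$ there is an oracle $\mathcal O$ with the following property. For every process, some $f,f'\in\mathcal C$ satisfy $M_A(f,f')\ge V_A^{\mathcal O}$ for all $A$, almost surely. Their mean squared disagreement is thus almost surely at least that of any two agents in $\mathcal W^{\mathcal O}$. No oracle is needed if $\mathcal C$ contains a computable rule.*

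**Proof.** Fix $f\in\mathcal C$, and let $\mathcal O$ encode rational approximations of every precision to the values $f(h)$. Given a process, choose $f'\in\mathcal C$ that learns it on average. Then $M_A(f,f')=M_A(f,p)\ge V^{\mathcal O}_A$ almost surely. Now apply Proposition 1.1 relative to $\mathcal O$. ■

For the rest of this section, let $X$ be a singleton, $Y=\{0,1\}$ and $A=\{1\}$. A state is *computably random* if every computable nonnegative martingale for the fair coin is bounded along it. It suffices to check rational-valued martingales. Such a state is random in the von Mises–Church sense used by GSS, with limiting frequency $\frac12$ (Downey and Hirschfeldt [8, Chapter 7]).

The next example shows that the bound $V_A$ can fail for a familiar class.

**Example 3 (Bayesians)** Fix a computably random state, and consider Bayesians with full-support priors on the computable measures. A generic pair of them has $M_A\ge\frac12$ at this state, whereas any two agents in $\mathcal W$ have $M_A\le\frac14$.

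To see this, consider priors that give the fair coin positive weight. Forecasts are continuous in such priors. Hence the pairs whose average squared difference exceeds $\frac12$ at some horizon $T\ge N$ form an open set.

For density, begin with two priors of finite support. Each assigns the first $T$ outputs probability $O(2^{-T})$. Give the first agent a small weight on a measure that assigns the realized output probability $.99$ in even periods and $.26$ in odd periods. Do the same for the second agent with the parities reversed. Since $.99\times.26>\frac14$, each posterior concentrates on the added measure. The difference in forecasts tends to $.73$, whose square exceeds $\frac12$.

Replacing the added measures by the fair coin after a suitable horizon, and off the realized path, makes them computable. Baire's theorem then applies as in Proposition 1.2. ■

Finally, GSS ask in their Remark 3 why the random case is stated in terms of a measure rather than for every random state. The state-by-state version is false for every rule. Appendix A.6 proves:

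**Proposition 4** *Let $\zeta\le\frac1{10}$, and suppose that a learning rule $\zeta$-converges with $\delta_\omega$ at every computable state $\omega$. Then there is a computably random state at which it does not $\zeta$-converge with the fair coin.*

## 4 Discussion

Proposition 1 ties disagreement to the part of the true probabilities that computable reasoning cannot capture. Noise alone produces no lasting disagreement among our agents. They can disagree when the probabilities themselves move in ways that no computable forecast follows, and then the proposition gives the amount.

The formula has a direct interpretation in terms of trade. Suppose two agents can trade a bet on $A$ in each period, and each maximizes her expected gain less half the square of her position. The market clears at the price $(F_t+F'_t)/2$, and the perceived gains from trade total $(F_t-F'_t)^2/4$. The limit superior of average gains is then almost surely at most $V_A/4$, with equality for a generic pair.

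Two questions remain open. Proposition 3 compares classes only by mean squared disagreement; we have shown that $2D_A$ is exact for our class, but not that it is the best attainable by any class. In addition, Lemma 2 bounds cumulative errors, but does not identify the optimal trade-off between speed and precision about which GSS ask.

## A Appendices

We omit the index $i$ when a single claim is under discussion. In that case $F_t$, $P_t$ and $J_t$ refer to its event $B_{i,t}$.

### A.1 Proof of Lemma 1

Suppose $\sum_iW_{i,t}<\infty$. The objective in (1) can then be differentiated term by term. Its derivative at $f_t$ in the direction $\delta_y-f_t$ is nonnegative for every $y\in Y$. Taking $y=y_t$ gives

$$
\sum_iW_{i,t}\,z_i\le0,\qquad\text{where } z_i=\eta_is_{i,t}\big[\mathbf 1_{B_{i,t}}(y_t)-f_t(B_{i,t})\big].
$$

We have $|z_i|\le\eta_is_{i,t}\le\frac12$, and $e^{z-z^2}\le1+z$ for $z\ge-\frac12$. Thus $W_{i,t+1}\le W_{i,t}(1+z_i)$, and total wealth does not increase. In particular $W_{i,T}\le\|w\|$. Taking logarithms in (2) gives (3). ■

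### A.2 Proof of Lemma 2

The position $s_t$ is a function of $h_t$. By Hoeffding's lemma, for each real $\lambda$,

$$
\exp\Big(\lambda\sum_{t<T}s_t(P_t-J_t)-\frac{\lambda^2}8\sum_{t<T}s_t^2\Big) \tag{8}
$$

is a nonnegative supermartingale with initial value one. Take $\lambda=2$. By Ville's maximal inequality, with probability at least $1-\varepsilon$, for all $T$,

$$
\sum_{t<T}s_t(P_t-J_t)\le\frac12\ln\frac1\varepsilon+\frac14\sum_{t<T}s_t^2.
$$

Add this to (3), with $\eta=\frac12$, to obtain

$$
\sum_{t<T}s_t(P_t-F_t)\le2\kappa+\frac12\ln\frac1\varepsilon+\frac34\sum_{t<T}s_t^2.
$$

If $s_t>0$, then $P_t-F_t=s_t-(b_t-P_t)\ge s_t-v_t$. The left side is therefore at least $\sum_{t<T}(s_t^2-s_tv_t)$. Rearranging gives the bound, and letting $\varepsilon\to0$ gives the final assertion. ■

### A.3 Proof of Lemma 3

[3.1] We argue by induction along the history. Suppose the wealth vector is a continuous $\ell^1$-valued function of the parameters, positive on the base claims. The objective in (1) is then jointly continuous and has a unique minimizer, which is continuous by the maximum theorem. The multipliers in (2) are positive and bounded. They are also Lipschitz in $(f_t,b_{i,t})$, uniformly in $i$. Hence the next wealth vector is continuous and positive on the base claims.

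[3.2] Suppose inductively that the finitely many wealths are computable to any precision. Then so is the objective $Q$ in (1). Let $\beta>0$ be the smallest wealth of a base claim. These claims make $Q$ strongly convex, so that

$$
Q(r)-Q(f_t)\ge\tfrac\beta2\|r-f_t\|_2^2\quad\text{for all } r\in\Delta Y.
$$

A search over a sufficiently fine rational grid therefore computes $f_t$ to any precision, and (2) computes the next wealths. It follows that $f(\cdot)(A)$ is a uniform limit of elements of $G$, which implies $M_A(f,p)\ge V_A$. ■

### A.4 Proof of Lemma 4

Fix $w\in\mathcal W$ and $\rho>0$. For each $n\ge1$ and $y\in Y$, define a claim with event $\{y\}$ and stake $\frac12$. In periods $t<n^2$ its bound is a rational number in $[(p_t(y)-1/n)_+,\,p_t(y)]$. In later periods it is silent. This claim is a finite table, so it belongs to $I$, and it has $v_t\equiv0$.

Add weight $\rho2^{-n}/|Y|$ to this claim. The total weight added is $\rho$, and the claim has $\kappa=O(n)$. Apply Lemma 2 with $\varepsilon=2^{-n}$. By the Borel–Cantelli lemma, almost surely the claim's positions satisfy $\sum_{t<n^2}s_t^2=O(n)$.

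Since $(p_t(y)-f_t(y))_+\le s_t+1/n$ for $t<n^2$, we obtain

$$
\sum_{t<n^2}\big(p_t(y)-f_t(y)\big)_+^2=O(n).
$$

Moreover, for every event $A$,

$$
|p_t(A)-f_t(A)|\le\sum_{y}\big(p_t(y)-f_t(y)\big)_+. \tag{9}
$$

As $(n+1)^2/n^2\to1$, it follows that $M_A(f,p)=0$ almost surely. ■

### A.5 Proof of Lemma 5

The truth claims have $v_t\equiv0$. Lemma 2 and (9) give

$$
\sum_t\max_{B\subseteq Y}|p_t(B)-f_t(B)|^2<\infty\quad\text{almost surely}. \tag{10}
$$

Consider a claim of positive weight for which $v_t\not\to0$. Since $|s_t-v_t|\le|F_t-P_t|\to0$, we have $\Sigma_T:=\sum_{t<T}s_t^2\to\infty$. By (2),

$$
\ln\frac{W_T}{W_0}=\eta\sum_{t<T}s_t(J_t-P_t)+\eta\sum_{t<T}s_t(P_t-F_t)-\eta^2\Sigma_T.
$$

The supermartingale (8) with $\lambda=-4\eta$ is almost surely bounded. The first term is therefore at most $\frac12\eta^2\Sigma_T+O(1)$. The second is $O(\sqrt{\Sigma_T})$, by (10) and the Cauchy–Schwarz inequality. Hence $W_T\to0$. ■

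### A.6 Proof of Proposition 4

We adapt the standard construction of a computably random sequence (see [8, Chapter 7]). Call a period *confident* if $|f_t(A)-\frac12|\ge\frac14$. At a computable state, $\zeta$-convergence gives $Z(\frac14)<\zeta/\log_2\frac43<\frac12$. Every sufficiently long prefix of a computable state thus has a majority of confident periods.

Enumerate the computable nonnegative rational martingales as $m_1,m_2,\dots$. Start with the empty string $h^0$ and $S_0=0$. Suppose that $S_k=\sum_{j\le k}a_jm_j$ is less than one on every prefix of $h^k$. Choose a rational $a_{k+1}>0$ so small that the same is true of $S_{k+1}=S_k+a_{k+1}m_{k+1}$.

Extend $h^k$ forever by always appending the smaller digit among those at which $S_{k+1}$ does not increase. This produces a computable state. Let $h^{k+1}$ be a prefix of it, longer than $h^k$, with a majority of confident periods. Then $S_{k+1}<1$ on every prefix of $h^{k+1}$.

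The strings $h^k$ converge to a state along which $m_j\le1/a_j$ for every $j$, so this state is computably random. At this state, comparison with the fair coin gives $Z(\frac15)\ge\frac12$. Since $\frac12\log_2\frac54>\frac1{10}$, beliefs do not $\zeta$-converge. ■
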